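# Strong Lévy Thinning via Integration by Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When almost every word of a document is deleted, a classifier has to learn from one word at a time. Wager, Fithian and Liang (2016) extended this observation to inputs generated by Lévy processes: under ever stronger thinning, logistic regression converges to the minimizer of an explicit convex loss. We give a shorter proof of their theorem. After one factor of the input is pulled out of the loss, integration by parts cancels the small thinning parameter exactly, and a single application of dominated convergence gives the limiting loss. The same argument covers Gamma processes, which the original theorem excludes.

## 1 Introduction

Dropout trains a classifier on copies of the data from which information has been removed at random (Srivastava et al., 2014). Wager, Fithian and Liang (2016), henceforth WFL, describe a general way to remove information. They regard an input $X$ as the value $A_T$ of a Lévy process, and replace it by a draw $\tilde X$ of the earlier value $A_{\alpha T}$ given $A_T=X$. For word counts, this keeps each word with probability $\alpha$. For Gaussian measurements, it shrinks the input and adds noise.

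Their strong thinning theorem identifies the classifier obtained as $\alpha\to0$. In this limit $\tilde X$ tends to zero, where all weight vectors have the same logistic loss. The classifier is therefore determined by the term of order $\alpha$ in the expected loss, and the task is to compute that term.

**From rare events to an exact identity.** The proof in WFL splits the expected loss according to whether the process has jumped by time $\alpha T$. It then evaluates three limits: the probability of a jump divided by $\alpha$, the expected loss given this rare event, and a Taylor expansion on its complement. Finally, it recombines these with a linear term set aside at the start.

We instead write the centered loss as $f(z)=z\cdot\Phi(z)$ with $\Phi$ bounded. In $\mathbb E[\tilde X\cdot\Phi(\tilde X)]$, every summand of $\tilde X$ contributes an exact factor $\alpha$: the drift through its size, the Gaussian noise through its variance, and each jump through its probability of being kept. Once this factor is cancelled, we can set $\alpha=0$. There are no cases to distinguish and no remainders to estimate.

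**Overview of results.** WFL prove three theorems. The first two follow at once from the form of the likelihood, and we recall their arguments in Section 2.2. Our subject is the third, on strong thinning. Lemma 1 carries out the computation just described, and Theorem 2 deduces the convergence of the classifiers, with the limiting loss of WFL. We also justify the limit in the number of pseudo-examples, and make explicit that the argmin in the theorem has to exist.

**Related work.** The link between extreme dropout and naive Bayes was noted by Wager et al. (2014). The only earlier proof of the general theorem that we know is that of WFL, from which we retain the Lévy–Itô decomposition and the Brownian bridge. Placing the jumps at independent uniform times is classical, and underlies the representation of exchangeable increment processes by Kallenberg (1973).

Our tools come from Stein's method: Gaussian integration by parts (Stein, 1981) and size-biasing one term of a sum (see Arratia et al., 2013). The closest identities are those of Arras and Houdré (2018, Section 3). They express $\mathbb E[Xg(X)]$ through the Lévy triplet of an infinitely divisible $X$, and combine this with the factorization $f(z)-f(0)=z\int_0^1f'(sz)\,ds$. Conforti et al. (2018) give Mecke-type identities for pure jump Lévy bridges. A thinned input is generally not infinitely divisible given $X$, so we derive the identity we need directly. The passage from convex losses to their minimizers is standard, and we follow Hjort and Pollard (1993). Our contribution is the use of these tools to shorten the proof of the strong thinning theorem.

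## 2 Strong Thinning

We first show the idea for documents, and then repeat the computation for Lévy processes.

### 2.1 Motivating Example: Keeping One Word

Write a document as $x=z_1+\dots+z_J$, where $z_j$ is the basis vector of its $j$-th word. Thinning gives $\tilde X=\sum_j\xi_jz_j$, with independent Bernoulli$(\alpha)$ variables $\xi_j$. If $f(z)=z\cdot\Phi(z)$, then

$$
\frac1\alpha\,\mathbb E f(\tilde X)=\sum_j z_j\cdot\mathbb E\big[\Phi(\tilde X)\mid\xi_j=1\big]\;\longrightarrow\;\sum_j z_j\cdot\Phi(z_j)=\sum_j f(z_j)
$$

as $\alpha\to0$. In the limit, each word is scored as a document of its own.

### 2.2 Thinning a Conditioned Path

Each example has a label $Y\in\{1,\dots,K\}$ and a latent topic $\theta$. Given these, the input is $X=A_T$, where $(A_t)$ is a Lévy process in $\mathbb R^d$ whose value at time $t$ has density or mass function

$$
e^{\theta\cdot x-t\psi(\theta)}\,h^{(t)}(x).
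$$

As in WFL, the process is taken to have finite moments. We use only $\mathbb E|A_T|<\infty$.

For times $0=t_0<\dots<t_m=T$, the increments $u_1,\dots,u_m$ have joint density

$$
e^{\theta\cdot(u_1+\dots+u_m)-T\psi(\theta)}\prod_{l=1}^m h^{(t_l-t_{l-1})}(u_l).
$$

The likelihood ratio between two topics is thus a function of $A_T$ alone. Hence the conditional law $\mathbb P_x$ of the path on $[0,T]$ given $A_T=x$ is the same for all topics. To thin $x$ is to draw $\tilde X_\alpha=A_{\alpha T}$ under $\mathbb P_x$, and the case $m=2$ shows that this draw has density $h^{(\alpha T)}(u)\,h^{((1-\alpha)T)}(x-u)/h^{(T)}(x)$. Moreover, if $\psi$ is constant across topics, the posterior of $(Y,\theta)$ given $A_t=x$ is the prior reweighted by $e^{\theta\cdot x}$, whatever $t$ may be. These are the first two theorems of WFL. Constancy of $\psi$ is not needed below.

Now fix any topic, and suppose that the expected number of jumps in $[0,T]$ is finite. The Lévy–Itô decomposition (Sato, 1999, Chapter 4) gives $A_t=bt+W_t+N_t$, where $W$ is a Brownian motion with possibly singular covariance $\Sigma$, and $N$ is an independent compound Poisson process. On $[0,T]$, the latter consists of a Poisson number $J$ of i.i.d. jumps $Z_j$ placed at times $TU_j$. The $U_j$ are i.i.d. uniform on $(0,1)$ and independent of everything else. Setting $M=bT+W_T$ and $G_\alpha=W_{\alpha T}-\alpha W_T$, we have

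$$
\tilde X_\alpha=\alpha M+G_\alpha+\sum_{j=1}^J\mathbf 1\{U_j\le\alpha\}\,Z_j,
\qquad G_\alpha\sim\mathcal N\big(0,\alpha(1-\alpha)T\Sigma\big). \tag{1}
$$

The Gaussian process $G$ is uncorrelated with $W_T$, so $G$, $(U_j)$ and $D=(M,J,Z_1,\dots,Z_J)$ are independent. The endpoint $A_T=M+\sum_jZ_j$ is a function of $D$. We therefore obtain $\mathbb P_x$, for all $\alpha$ at once, by conditioning $D$ and leaving $G$ and $(U_j)$ unchanged.

Since $\mathbb P[J=1]\,\mathbb E|Z_1|\le\mathbb E|N_T|<\infty$, the variable $|M|+J+\sum_j|Z_j|$ is integrable. It is then also $\mathbb P_x$-integrable for almost every $x$, and we consider only such $x$. Define

$$
\mu_T(x)=\mathbb E_xM,\qquad \lambda_T(x)=\mathbb E_xJ,\qquad
\lambda_T(x)\,\nu_T(\,\cdot\,;x)=\mathbb E_x\sum_{j=1}^J\delta_{Z_j}, \tag{2}
$$

with $\nu_T=\delta_0$ if $\lambda_T(x)=0$. Because $\Sigma$, $M$ and the collection of jumps can be read from the path, neither $\Sigma$ nor (2) depends on the chosen topic.

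### 2.3 Averaging over Thinned Features

**Lemma 1.** *Let $f\in C^2(\mathbb R^d)$ have bounded gradient and Hessian, with $f(0)=0$. Then*

$$
\lim_{\alpha\to0}\frac1\alpha\,\mathbb E_xf(\tilde X_\alpha)
=\mu_T(x)\cdot\nabla f(0)+\frac T2\operatorname{tr}\big(\Sigma\,\nabla^2f(0)\big)+\mathbb E_x\sum_{j}f(Z_j).
$$

*Proof.* Write $f(z)=z\cdot\Phi(z)$, where $\Phi(z)=\int_0^1\nabla f(sz)\,ds$. Both $\Phi$ and its Jacobian $\Phi'(z)=\int_0^1s\,\nabla^2f(sz)\,ds$ are bounded and continuous.

Substitute (1) for the first factor in $\mathbb E_x[\tilde X_\alpha\cdot\Phi(\tilde X_\alpha)]$. For the term with $G_\alpha$, condition on $D$ and $(U_j)$ and use

$$
\mathbb E[V\cdot\Phi(a+V)]=\mathbb E\operatorname{tr}\big(C\,\Phi'(a+V)\big),\qquad V\sim\mathcal N(0,C).
$$

This holds for any covariance $C$: write $V=C^{1/2}\zeta$ with $\zeta$ standard normal, and integrate by parts in each coordinate of $\zeta$. For the term with $Z_j$, let $\tilde X_\alpha^{j}$ denote (1) with the $j$-th indicator replaced by $1$. It does not involve $U_j$, and it equals $\tilde X_\alpha$ on the event $\{U_j\le\alpha\}$, which has probability $\alpha$. We obtain the exact identity

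$$
\frac1\alpha\,\mathbb E_xf(\tilde X_\alpha)
=\mathbb E_x\Big[M\cdot\Phi(\tilde X_\alpha)+(1-\alpha)\,T\operatorname{tr}\big(\Sigma\,\Phi'(\tilde X_\alpha)\big)+\sum_jZ_j\cdot\Phi(\tilde X_\alpha^{j})\Big]. \tag{3}
$$

As $\alpha\to0$, we have $\tilde X_\alpha\to0$ and $\tilde X^j_\alpha\to Z_j$ almost surely. The integrand is bounded by a constant times $1+|M|+\sum_j|Z_j|$. Dominated convergence gives the result, since $\Phi(0)=\nabla f(0)$, $\Phi'(0)=\frac12\nabla^2f(0)$ and $Z_j\cdot\Phi(Z_j)=f(Z_j)$. ∎

### 2.4 The Limiting Classifier

The logistic loss of $\beta=(\beta^{(1)},\dots,\beta^{(K)})\in\mathbb R^{d\times K}$ is

$$
\ell(\beta;z,y)=\log\sum_{k=1}^Ke^{\beta^{(k)}\cdot z}-\beta^{(y)}\cdot z .
$$

It is unchanged by adding a common vector to all the $\beta^{(k)}$. As in WFL, we therefore minimize over the subspace $\sum_k\beta^{(k)}=0$.

Given training examples $(X^{(i)},Y^{(i)})_{i=1}^n$, draw $B$ independent thinned copies $\tilde X^{(i,r)}$ of each input, and let

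$$
\hat\beta(\alpha,B)\in\operatorname*{argmin}_\beta\sum_{i=1}^n\sum_{r=1}^B\ell\big(\beta;\tilde X^{(i,r)},Y^{(i)}\big),
\qquad
\hat\beta_{0+}=\lim_{\alpha\to0}\lim_{B\to\infty}\hat\beta(\alpha,B).
$$

The inner limit is meant almost surely, for each sufficiently small $\alpha$.

**Theorem 2** (strong thinning; WFL). *Suppose that $(A_t)$ has a finite expected number of jumps in $[0,T]$. For almost every training sample, the loss*

$$
\rho(\beta;x,y)=-\mu_T(x)\cdot\beta^{(y)}+\frac T{2K}\sum_{k=1}^K\beta^{(k)\top}\Sigma\,\beta^{(k)}+\lambda_T(x)\int\ell(\beta;z,y)\,d\nu_T(z;x) \tag{4}
$$

*is finite and convex in $\beta$ at each training example, and*

$$
\hat\beta_{0+}=\operatorname*{argmin}_\beta R(\beta),\qquad R(\beta)=\sum_{i=1}^n\rho\big(\beta;X^{(i)},Y^{(i)}\big), \tag{5}
$$

*in the following sense.*

*(a) If the right side of (5) defines a point, that is, if $R$ has a unique minimizer, then $\hat\beta_{0+}$ exists and equals that point. This is always the case when $\Sigma$ is nonsingular, and in particular when $A_T$ has a Lebesgue density.*

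*(b) Whenever $\hat\beta_{0+}$ exists, it minimizes $R$.*

The appendix deduces the theorem from Lemma 1 by the usual convexity argument.

**Remark 1.** WFL leave the existence and uniqueness of the argmin implicit, but these can fail for discrete inputs. Take two classes of documents, and a word that occurs in the first class only. Raising its weight for that class strictly decreases $R$. It also strictly decreases the training loss, once the word survives in some pseudo-example. Neither side of (5) then exists. A word that never occurs has an arbitrary weight on both sides. Such unidentified directions can simply be removed, since the proof works on any linear subspace of the weights.

**Remark 2.** WFL define $\nu_T(\cdot\,;x)$ as the limit of $\mathbb P_x[N_t\in\cdot\mid N_t\ne0]$ as $t\to0$. Our proof does not use this description, but it agrees with (2) when $\lambda_T(x)>0$, so (4) is their loss. Indeed, given $D$, a specified jump is the only one kept with probability $\alpha(1-\alpha)^{J-1}$, and two or more are kept with probability at most $J^2\alpha^2$. For a Borel set $S\not\ni0$, the ratio $\alpha^{-1}\mathbb P_x[N_{\alpha T}\in S\mid D]$ thus tends to $\#\{j:Z_j\in S\}$, and it is at most $J$. Take expectations, and divide by the same limit for $S=\mathbb R^d\setminus\{0\}$.

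## 3 Examples

We now evaluate the limit for three families considered by WFL.

### 3.1 Word Counts

Here $M=0$, $\Sigma=0$, and the jumps are the words of the document. If word $w$ occurs $n_{wk}$ times in class $k$, then $R(\beta)=\sum_{w,k}n_{wk}\,\ell(\beta;e_w,k)$. When all these counts are positive, Theorem 2 gives

$$
\big(\hat\beta^{(k)}_{0+}\big)_w=\log n_{wk}-\frac1K\sum_{l=1}^K\log n_{wl}.
$$

These are the log counts used by naive Bayes, centered across classes.

### 3.2 Gaussian Measurements

For Brownian motion with drift and nonsingular $\Sigma$, we have $J=0$ and $\mu_T(x)=x$, so $R$ is quadratic. Let $s_k$ be the sum of the inputs in class $k$, and let $\bar s=K^{-1}\sum_ks_k$. Then

$$
\hat\beta_{0+}^{(k)}=\frac K{nT}\,\Sigma^{-1}(s_k-\bar s).
$$

For classes of equal size, these are the weights of linear discriminant analysis with known covariance $T\Sigma$.

### 3.3 Gamma Features

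A process with independent Gamma coordinates has infinitely many jumps, so the theorem of WFL does not apply to it. However, it is the sum of its jumps, which occur at independent uniform times and satisfy $\mathbb E\sum_j|Z_j|=\mathbb E\|A_T\|_1<\infty$. Thus (1) holds with $M=G_\alpha=0$ and $J=\infty$. The proof of Lemma 1 is unchanged, with dominated convergence applied to the sum over $j$ as well. The appendix then yields (a) and (b) for the loss

$$
\rho(\beta;x,y)=\mathbb E_x\sum_{j=1}^\infty\big(\ell(\beta;Z_j,y)-\log K\big).
$$

## 4 Discussion

Identity (3) shows that the drift, diffusion and jump terms of the limiting loss are already present at every level of thinning. Strong thinning only moves the points at which $\Phi$ and $\Phi'$ are evaluated. Since the argument never conditions on the absence of jumps, it needs their sizes to be summable but places no bound on their number. Lemma 1 also uses nothing about the logistic loss beyond two bounded continuous derivatives. It would be interesting to see whether (3) can be used to bound the bias of moderate thinning, a question that WFL leave open.

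## 5 Appendix: Proof of Theorem 2

**The losses converge.** Take $f(z)=\ell(\beta;z,y)-\log K$. Its gradient and Hessian are the mean and covariance of the vectors $\beta^{(k)}-\beta^{(y)}$ under weights proportional to $e^{\beta^{(k)}\cdot z}$. They are therefore bounded, and at $z=0$ they equal $-\beta^{(y)}$ and $K^{-1}\sum_k\beta^{(k)}\beta^{(k)\top}$. By Lemma 1, the convex function (4) is finite, and

$$
L_\alpha(\beta):=\frac1\alpha\sum_{i=1}^n\mathbb E_{X^{(i)}}\big[\ell(\beta;\tilde X_\alpha,Y^{(i)})-\log K\big]
\;\longrightarrow\;R(\beta)-\log K\sum_{i=1}^n\lambda_T(X^{(i)}).
$$

Let $L_{\alpha,B}$ be $L_\alpha$ with each expectation replaced by the average over the $B$ thinned copies. Its minimizers are the $\hat\beta(\alpha,B)$. For fixed $\alpha$, the strong law of large numbers shows that almost surely $L_{\alpha,B}\to L_\alpha$ on a countable dense set.

If finite convex functions on a Euclidean space converge on a dense set to a finite convex function, they converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). Both convergences above are thus locally uniform. At each stage, a limit of minimizers therefore minimizes the limit, which proves (b).

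**The minimizers converge.** Suppose that convex functions $F_m$ converge locally uniformly to a function with a unique minimizer $v$, and fix $\varepsilon>0$. For large $m$, we have $F_m>F_m(v)$ on the sphere of radius $\varepsilon$ about $v$, and by convexity also outside it. So $F_m$ has minimizers, and they all lie within $\varepsilon$ of $v$.

If $R$ has a unique minimizer $\beta^*$, it follows that the minimizers of $L_\alpha$ form a nonempty bounded set for small $\alpha$, and converge to $\beta^*$ as $\alpha\to0$.

This set is a single point. Along a line with direction $\gamma$, the second derivative of $\ell(\cdot\,;z,y)$ is the variance of the numbers $\gamma^{(k)}\cdot z$ under positive weights, so $\ell$ is either strictly convex or affine on the whole line. On a line through two minimizers of $L_\alpha$, equality in the midpoint inequality forces the affine case for almost every pseudo-example. Then $L_\alpha$ is constant on that line, contradicting boundedness.

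We may now apply the same observation to $L_{\alpha,B}\to L_\alpha$. Almost surely, $\hat\beta(\alpha,B)$ exists for large $B$ and converges to the minimizer of $L_\alpha$. Hence $\hat\beta_{0+}=\beta^*$.

Finally, if $\Sigma$ is nonsingular, then $R$ is strongly convex and has a unique minimizer. A Lebesgue density for $A_T$ forces $\Sigma$ to be nonsingular, because $A_T\in bT+\operatorname{range}\Sigma$ on the event $\{J=0\}$, which has positive probability. This proves (a). ∎
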